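# Joint Estimation in High Dimensional Generalised Penalised Least Squares: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *GLS Lasso* fits an autoregression to preliminary residuals and then minimises a filtered, $\ell_1$-penalised sum of squares. We ask what happens when this criterion is minimised over the regression and autoregressive coefficients together. With $q$ lags and a Gaussian design, the global minimiser undergoes a sharp transition at a penalty of order $q^{1/4}\sqrt{\log p/T}$, which we compute. Below it the estimation error diverges, even at penalties for which every Cochrane–Orcutt iterate is accurate. With the best possible tuning, the joint estimator loses a factor of exact order $q^{1/4}$. Weighting the penalty by the norms of the filtered covariates removes the loss, for general dependent designs. Without a penalty, joint least squares overfits white noise once the number of covariates exceeds about $0.998\,T/\sqrt q$.

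**JEL classification:** C13, C22, C55

## 1 Introduction

A regression with autoregressive errors can be fitted in two ways. One may estimate the autoregression from residuals, filter the data and re-estimate, as in Cochrane and Orcutt (1949). Alternatively, one may minimise the filtered sum of squares over all parameters, as in Hildreth and Lu (1960), which gives the conditional Gaussian maximum likelihood estimator. With a fixed number of exogenous covariates the two are asymptotically equivalent. The criterion can have several local minima, see Dufour, Gaudry and Liem (1980), and the usual advice is to look for the global one.

Both approaches have penalised versions. Wang, Li and Tsai (2007) and Yoon, Park and Lee (2013) estimate the two sets of coefficients jointly, in fixed dimensions. In high dimensions, Basu and Michailidis (2015) study the unfiltered *Lasso* under serial dependence. Chronopoulos, Chrysikou and Kapetanios (2022), henceforth CCK, introduce the two-step *GLS Lasso*. They give oracle inequalities for a penalty $\lambda\asymp\sqrt{\log p/T}$ and suggest considering lag orders up to $T^{1/2}$. Nobari and Gibberd (2024) analyse the same estimator under persistent AR(1) errors. In these last two papers the filter is plugged in. To our knowledge, the global minimiser of the criterion has not been studied when $p>T$.

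In this paper we show that it behaves differently, for the following reason. Irrelevant covariates can cancel the errors on a band containing a fraction $\alpha$ of all frequencies, using coefficients with $\ell_1$-norm of order $\sqrt{\alpha T/\log p}$. A series with a spectral gap is highly predictable, see Rosenblatt (1957) and Babayan and Ginovyan (2023): $q$ lags reduce its prediction error by a factor of about $\exp(-\pi^2q\alpha^2/4)$. A gap of width $q^{-1/2}$ therefore lowers the criterion unless $\lambda$ is at least of order $q^{1/4}\sqrt{\log p/T}$.

We turn this calculation into an exact threshold. The main task is to show that no other way of overfitting is cheaper, uniformly over filters whose coefficients may be exponentially large in $q$. For this we combine the Gaussian min–max theorem with Beurling's bound on logarithmic capacity.

Section 2 gives the threshold, and Section 3 the best attainable error. Section 4 repairs the estimator. Section 5 treats the unpenalised case and Section 6 concludes. All proofs are in the Supplement.

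## Setup and notation

Integrals without a stated measure are over $\omega\in(-\pi,\pi]$ with respect to $d\omega/2\pi$. We write $|B|$ for the corresponding measure of a set $B$, or for its cardinality if it is finite. The positive constants $c,C$ do not depend on $T,p,q$ and may change between lines. "With probability approaching one" is abbreviated to w.p.a.1. Throughout, $\epsilon\in(0,1)$ is fixed and $\zeta=\sqrt{\log p/T}$.

## 2 Theoretical considerations

The model is
$$y_t=x_t'\beta+u_t,\qquad u_t=\sum_{j=1}^{q_0}\phi_ju_{t-j}+\varepsilon_t,\qquad t=1,\dots,T, \tag{1}$$
where $\beta\in\mathbb R^p$ has support $S_0$ of size $s_0$. We fit $q\ge q_0$ lags. For $a=(a_0,\dots,a_q)'$, put
$$a(z)=\sum_ja_jz^j,\qquad w_a(\omega)=|a(e^{i\omega})|^2 .$$
Let $L_a$ be the $(T-q)\times T$ matrix with $(L_ae)_t=\sum_ja_je_{t-j}$ for $q<t\le T$. The true filter is $a^0=(1,-\phi_1,\dots,-\phi_{q_0},0,\dots,0)'$.

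Let $\mathcal A_q$ be the closed stationarity region, in which $a_0=1$ and $a(z)\neq0$ for $|z|<1$. It is compact, and $\|a\|_1\le2^q$ on it. Write
$$R(b,a)=T^{-1}\|L_a(y-Xb)\|_2^2,\qquad \Delta=b-\beta .$$
Up to a factor of two, the criterion of CCK is
$$Q_\lambda(b,a)=R(b,a)+2\lambda\|b\|_1. \tag{2}$$
A *joint estimate* $(\hat\beta,\hat a)$ is any minimiser of (2) over $\mathbb R^p\times\mathcal A_q$. We put $\hat\sigma^2=R(\hat\beta,\hat a)$.

**Assumption 1.** The process $\{u_t\}$ is stationary and independent of $X$, with i.i.d. $N(0,\sigma^2)$ innovations. Its parameters are fixed, and $a^0(z)\ne0$ for $|z|\le1$.

**Assumption 2.** The entries of $X$ are i.i.d. $N(0,1)$.

**Assumption 3.** For some $\delta\ge 2$, $T^{1+1/\delta}\le p\le T^\delta$. Further, $\max(q_0,1)\le q\le T^{1/2}$, $s_0\le T^{1/5}$ and $\|\beta\|_\infty\le C$.

**Remark 1.** Assumptions 1 and 2 cover the main simulation design of CCK. They rule out endogeneity, collinearity and heavy tails as explanations for the failures below.

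The errors have spectrum $f=\sigma^2/w_{a^0}$, with minimum $f_{\min}>0$. If $a^0$ were known, the standard penalty would be
$$\lambda_0=\sigma\|a^0\|_2\sqrt{2\log p/T}.$$
Our benchmark is the Cochrane–Orcutt iteration. In it, $a^{(k)}$ minimises $R(b^{(k-1)},\cdot)$ over $\mathcal A_q$, and $b^{(k)}$ minimises $Q_\lambda(\cdot,a^{(k)})$.

**Lemma 1.** *Let Assumptions 1–3 hold, with $q\le T^{1/5}$ and $(1+\epsilon)\lambda_0\le\lambda\le C\lambda_0$. Suppose that $\|b^{(0)}-\beta\|_1\le Cs_0\zeta$ w.p.a.1. Then w.p.a.1*
$$\sup_{k\ge1}\|b^{(k)}-\beta\|_1\le C's_0\zeta,\qquad \sup_{k\ge1}\|a^{(k)}-a^0\|_1=o(1).$$

The ordinary *Lasso* is a valid starting point. The stationarity constraint is inactive near $a^0$, so $b^{(1)}$ is then the estimator of CCK.

### 2.1 The critical penalty

Away from $a^0$, the criterion is governed by
$$\Psi(a,\kappa)=\int\frac{f\,w_a}{1+\kappa w_a},\qquad\kappa>0. \tag{3}$$
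At $\kappa=0$ this is the prediction error of the filter $a$. For $\kappa>0$ the contribution of each frequency is capped at $f/\kappa$, because the covariates absorb the frequencies that the filter amplifies. Let $\ell_*=2\log(p\sqrt q/T)$.

**Lemma 2.** *Let Assumptions 1–3 hold.*

*(i) Let $\ell=\ell_T\ge1$ and $\eta=\{\sqrt q\,(pe^{-\ell/2}+q\log T)/T\}^{1/3}$. Then w.p.a.1, for all $b$, all $a\in\mathcal A_q$ and all $\kappa\ge\eta/\sqrt q$,*
$$R(b,a)+\frac{\ell\|\Delta\|_1^2}{T\kappa}\ \ge\ \min\{\Psi(a,\kappa),\sigma^2\}-C\eta. \tag{4}$$

*(ii) Let $\ell=(1-\epsilon)\ell_*$. If $(a,\kappa)$ is non-random, $\kappa\asymp q^{-1/2}$ and $\Psi(a,\kappa)\le\sigma^2$, then the minimum over $b$ of the left side of (4) is at most $\Psi(a,\kappa)+o_P(1)$.*

Accordingly, we define
$$A_q^2=\sup_{a\in\mathcal A_q,\ \kappa>0}\frac{\sigma^2-\Psi(a,\kappa)}{\kappa},\qquad \lambda_*=A_q\sqrt{\frac{2\log(p\sqrt q/T)}{T}}. \tag{5}$$

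**Theorem 1.** *Let Assumptions 1–3 hold, with $q$ fixed or growing.*

*(a) There is $c>0$ such that w.p.a.1, for every $0<\lambda\le(1-\epsilon)\lambda_*$, every joint estimate satisfies*
$$\hat\sigma^2\le\sigma^2-c,\qquad\|\hat\beta-\beta\|_1\ge c/\lambda_*\to\infty,\qquad\|\hat a\|_2\ge(\lambda/\lambda_0)\|a^0\|_2 .$$

*(b) If $\lambda\ge(1+\epsilon)\lambda_*$ and $\lambda s_0\to0$, then $\hat\sigma^2\to_P\sigma^2$ and $\lambda\|\hat\beta-\beta\|_1\to_P0$.*

The next result evaluates the threshold. Let $f_e=\min\{f(0),f(\pi)\}$ and
$$c_*=\sqrt{\frac\pi8}\,\max_{x>0}\frac{1-e^{-x}}{x^{1/4}}\approx0.458 .$$

**Theorem 2.** *Under Assumption 1, $A_q\asymp q^{1/4}$ for $q\ge\max(q_0,1)$, and*
$$\frac{c_*\sigma^2}{\sqrt{f_e}}\le\liminf_{q\to\infty}\frac{A_q}{q^{1/4}}\le\limsup_{q\to\infty}\frac{A_q}{q^{1/4}}\le\frac{c_*\sigma^2}{\sqrt{f_{\min}}}.$$
*In particular, for white noise or AR(1) errors, $A_q\sim c_*\sigma(1+|\phi_1|)\,q^{1/4}$.*

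**Remark 2.** Let $\lambda=K\lambda_0$, with any constant $K>1$. Then Theorem 1(a) applies to every fixed $q\ge CK^4$. The joint estimates of $\beta$ (in $\ell_1$), $a^0$ and $\sigma^2$ are all inconsistent, even if $\beta=0$ and the errors are white noise. By Lemma 1, alternating minimisation of the same criterion stays accurate at every step. Solving the optimisation problem exactly is therefore harmful.

**Remark 3.** For fixed $q$, an additional $\ell_1$-penalty on $a$ with vanishing weight changes (2) by $o(1)$ uniformly. It leaves Theorem 1 and its proof unchanged.

## 3 The cost of joint estimation

A penalty above $\lambda_*$ prevents overfitting, but it also shrinks the relevant coefficients. The next theorem gives the best possible trade-off.

**Theorem 3.** *Let Assumptions 1–3 hold, with $q\to\infty$, $q\le T^{1/5}$, $s_0\ge1$ and $\min_{j\in S_0}|\beta_j|\ge\lambda_*$. Taking the infimum over all $\lambda>0$ and all corresponding joint estimates,*
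$$\inf\|\hat\beta-\beta\|_1=(1+o_P(1))\frac{s_0\lambda_*}{\|a^0\|_2^2}\asymp q^{1/4}s_0\sqrt{\frac{\log p}{T}} .$$

**Remark 4.** The infimum is taken after the data are seen. Hence no method of choosing $\lambda$, including cross-validation, gives the joint estimator the rate of Lemma 1.

## 4 A standardised joint estimator

Filtering changes the scale of the covariates, and the penalty in (2) ignores this. Let $X_j$ be the $j$th column of $X$ and $\nu_j(a)=\|L_aX_j\|_2/\sqrt T$. Define
$$(\check\beta,\check a)\in\arg\min_{b\in\mathbb R^p,\ a\in\mathcal A_q}\Big\{R(b,a)+2\lambda\sum_{j=1}^p\nu_j(a)|b_j|\Big\}. \tag{6}$$
We now allow serial and cross-sectional dependence in the design.

**Assumption 4.** The process $\{x_t\}$ is stationary with mean zero and $\max_jEx_{t,j}^2\le C$. For every $a\in\mathbb R^{q+1}$, the covariance matrix $\Sigma_a$ of $\sum_ia_ix_{t-i}$ satisfies $\Sigma_a\succeq c\|a\|_2^2I$. W.p.a.1, all averages $T^{-1}\sum_{t>q}x_{t-i,j}x_{t-k,l}$ with $0\le i,k\le q$ are within $C\zeta$ of $Ex_{t-i,j}x_{t-k,l}$.

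Given Assumption 3, this holds for Gaussian designs whose spectral density matrix has eigenvalues bounded away from zero and infinity (Basu and Michailidis, 2015). In particular, it holds under Assumption 2. Let $\theta=\sigma\sqrt{2\log p/T}$.

**Theorem 4.** *Let Assumptions 1, 3 and 4 hold, with $q\le T^{1/5}$ and $(1+\epsilon)\theta\le\lambda\le C\theta$. Then w.p.a.1 every global minimiser of (6) satisfies*
$$\|\check a-a^0\|_1=o(1),\qquad\|\check\beta-\beta\|_1\le Cs_0\sqrt{\frac{\log p}T},\qquad\frac1T\|L_{\check a}X(\check\beta-\beta)\|_2^2\le Cs_0\frac{\log p}T .$$

**Remark 5.** The level $\theta$ is the usual one for independent errors, and it does not depend on $q$. For a fixed filter, standardising columns is routine. In (6) the weights also vary with $a$ inside the minimisation. Städler, Bühlmann and van de Geer (2010) similarly let the penalty depend on an unknown scale. Our proof adapts the description-length argument of Barron and Luo (2008).

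## 5 Joint least squares without a penalty

The same mechanism affects the classical estimator. Let $\hat\sigma_{LS}^2=\inf\{R(b,a):b\in\mathbb R^p,\ a\in\mathcal A_q\}$ and
$$r_*=\frac2\pi\min_{x>0}\frac{\sqrt x}{1-e^{-x}}\approx0.998 .$$

**Theorem 5.** *Let Assumptions 1 and 2 hold, with $q_0=0$ and arbitrary $\beta$. Let $q\to\infty$, $q\le T^{1/2}$ and $p\sqrt q/T\to r\in(0,\infty)$. If $r<r_*$, then $\hat\sigma^2_{LS}\to_P\sigma^2$. If $r>r_*$, then $\hat\sigma_{LS}^2\le\sigma^2-c$ w.p.a.1, for some $c>0$.*

**Remark 6.** Here $(p+q)/T\to0$, so a count of parameters would predict negligible overfitting. With $q\asymp T^{1/2}$, the breakdown occurs at $p\asymp T^{3/4}$.

## 6 Discussion

In high dimensions, the two-step *GLS Lasso* can be better by an unbounded factor than the joint estimator that it appears to approximate. A joint estimator recovers the usual rate if its penalty is rescaled with the filter.

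The sharp thresholds are proved for an independent Gaussian design, and the results are asymptotic. For small $q$, $\lambda_*$ can lie below $\lambda_0$. Lemma 1 and Theorems 3 and 4 use $q\le T^{1/5}$, a restriction we have not tried to optimise. The exact constant in Theorem 2 remains open when $f_{\min}<f_e$.

## References

Ahlfors, L. V. (1973): *Conformal Invariants*. McGraw-Hill.

Babayan, N. M., and M. S. Ginovyan (2023): "Asymptotic behavior of the prediction error for stationary sequences," *Probability Surveys*, 20, 664–721.

Barron, A. R., and X. Luo (2008): "MDL procedures with $\ell_1$ penalty and their statistical risk," *Workshop on Information Theoretic Methods in Science and Engineering*.

Basu, S., and G. Michailidis (2015): "Regularized estimation in sparse high-dimensional time series models," *Annals of Statistics*, 43.

Chronopoulos, I., K. Chrysikou, and G. Kapetanios (2022): "High dimensional generalised penalised least squares," arXiv:2207.07055.

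Cochrane, D., and G. H. Orcutt (1949): "Application of least squares regression to relationships containing auto-correlated error terms," *JASA*, 44.

Dufour, J.-M., M. Gaudry, and T. C. Liem (1980): "The Cochrane–Orcutt procedure: numerical examples of multiple admissible minima," *Economics Letters*, 6.

Goldberg, P. W., and M. R. Jerrum (1995): "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, 18.

Hildreth, C., and J. Y. Lu (1960): *Demand Relations with Autocorrelated Disturbances*. Michigan State University.

Nobari, K. S., and A. Gibberd (2024): "$\ell_1$-regularized generalized least squares," arXiv:2405.10719.

Ransford, T. (1995): *Potential Theory in the Complex Plane*. Cambridge University Press.

Rosenblatt, M. (1957): "Some purely deterministic processes," *Journal of Mathematics and Mechanics*, 6, 801–810.

Städler, N., P. Bühlmann, and S. van de Geer (2010): "$\ell_1$-penalization for mixture regression models," *Test*, 19.

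Thrampoulidis, C., S. Oymak, and B. Hassibi (2014): "The Gaussian min-max theorem in the presence of convexity," arXiv:1408.4837.

Wang, H., G. Li, and C.-L. Tsai (2007): "Regression coefficient and autoregressive order shrinkage and selection via the lasso," *JRSS B*, 69.

Yoon, Y. J., C. Park, and T. Lee (2013): "Penalized regression models with autoregressive error terms," *Journal of Statistical Computation and Simulation*, 83.

# Supplement

Section 7 proves the results of Section 2, and Section 8 proves Theorems 3–5. Both use the lemmas of Section 9, whose proofs do not depend on them.

**Notation.** Let $\Omega=Euu'$, $R_0=R(\beta,a^0)$ and $\hat\Delta=\hat\beta-\beta$. For any $a\in\mathbb R^{q+1}$, let
$$W_a=L_a'L_a,\qquad D(a)=\int \frac{fw_a}{1+w_a},$$
so that $D(\sqrt\kappa\,a)=\kappa\Psi(a,\kappa)$.

We use the following form of Gordon's min–max theorem, applied conditionally on $u$ (Thrampoulidis, Oymak and Hassibi, 2014, inequalities (16) and (21)). Let $\mathcal D\subset\mathbb R^p$ and $V\subset\mathbb R^T$ be compact, and let $\chi$ be continuous. Let $g\in\mathbb R^T$ and $h\in\mathbb R^p$ be standard normal, independent of each other and of $u$. With $\rho=\|\Delta\|_2$ and $e=u+\rho g$, put
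$$\Phi=\min_{\Delta\in\mathcal D}\max_{v\in V}\{v'(u-X\Delta)+\chi(\Delta,v)\},$$
$$\Phi^\circ=\min_{\Delta\in\mathcal D}\max_{v\in V}\{v'e-\|v\|_2h'\Delta+\chi(\Delta,v)\}.$$
Under Assumption 2,
$$P(\Phi<t)\le2P(\Phi^\circ\le t),\qquad P(\Phi>t)\le2P(\Phi^\circ\ge t). \tag{N.1}$$
The second inequality requires that $\mathcal D,V$ be convex and that $\chi$ be convex–concave.

Given a matrix $W\succeq0$, let $|v|_*=\min\{\|z\|_2:W^{1/2}z=v\}$ on the range of $W$, and take $V=\{|v|_*\le1\}$. Put
$$M=M(W)=W(I+W)^{-1},\qquad N=W^{1/2}(I+W)^{-1}.$$
Since $M=W^{1/2}N$ and $W^{1/2}(I-M)=N$, we have
$$M^2+N^2=M,\qquad|Me|_*=\|Ne\|_2,\qquad v'e\le\|v\|_2\|Me\|_2+|v|_*\|Ne\|_2. \tag{N.2}$$

Let $d=\operatorname{tr}M$ and $\tau=\operatorname{tr}(M\Omega)\asymp d$. Then $0\preceq M\preceq I$ and $\|M\|_F^2\le d$. Apply the Hanson–Wright inequality to $u'Mu$, $u'Mg$ and $g'Mg$. For $0<x\le d$, with probability at least $1-6e^{-x}$,
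$$e'Me\ge(1-C\sqrt{x/d})(\tau+\rho^2d)\quad\text{for all }\rho\ge0. \tag{N.3}$$

## 7 Proofs of Lemmas 1 and 2 and Theorems 1 and 2

**Proof of Lemma 1.** Work on the event of Lemma 9.5, where $\nu_j(a^0)=\|a^0\|_2+o(1)$ uniformly in $j$. If $\|b^{(k-1)}-\beta\|_1\le C's_0\zeta$, part (ii) of that lemma gives $\|a^{(k)}-a^0\|_1=o(1)$. Part (iii) then gives $\|b^{(k)}-\beta\|_1\le C''s_0\zeta$ for large $T$, with $C''$ independent of $C'$. Take $C'=\max(C,C'')$ and use induction. ∎

**Proof of Lemma 2.** For fixed $W$, take $\mathcal D=\{\|\Delta\|_1\le T\}$ and the convex–concave function $\chi=\sqrt\ell\,\|\Delta\|_1(1-|v|_*^2)^{1/2}$. Then
$$\Phi=\min_{\mathcal D}\big\{\|W^{1/2}(u-X\Delta)\|_2^2+\ell\|\Delta\|_1^2\big\}^{1/2}.$$

*Proof of (i).* Put $k=pe^{-\ell/2}+q\log T$. We first show that
$$P(\Phi<\sqrt\tau-C\sqrt x)\le14e^{-x}\quad\text{for }x\ge k. \tag{7.1}$$
As $\Phi\ge0$ and $\tau\asymp d$, we may assume that $d/x$ exceeds a large constant.

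Let $H^2=\sum_j(|h_j|-\sqrt\ell)_+^2$, so that $h'\Delta\le\sqrt\ell\|\Delta\|_1+\rho H$. We have $EH^2\le pe^{-\ell/2}$, and $H$ is 1-Lipschitz in $h$. Hence $H\le3\sqrt x$ with probability at least $1-e^{-x}$.

In $\Phi^\circ$, choose $v=Me/(e'Me)^{1/2}$. By (N.2), $(1-|v|_*^2)^{1/2}=\|v\|_2\le1$. On the event (N.3), the objective is therefore at least
$$(e'Me)^{1/2}-\rho H\ge(1-C\sqrt{x/d})(\tau+\rho^2d)^{1/2}\ge\sqrt\tau-C'\sqrt x .$$
Now (N.1) gives (7.1).

Apply (7.1) to every member of the family $\mathcal W$ in Lemma 9.4, with $x$ a large multiple of $k$. By the union bound, $\Phi\ge\sqrt\tau-C\sqrt k$ for all of them w.p.a.1. We deduce that, for all $a\in\mathbb R^{q+1}$ and all $\Delta$,
$$\big\{\|L_a(u-X\Delta)\|_2^2+\ell\|\Delta\|_1^2\big\}^{1/2}\ge\sqrt{TD(a)}-C\sqrt k. \tag{7.2}$$
Indeed, it suffices to consider $\ell\|\Delta\|_1^2\le TD(a)\le CT$. W.p.a.1 all such $\Delta$ lie in $\mathcal D$ and satisfy $\|u-X\Delta\|_2\le CT$. The matrix $W\in\mathcal W$ associated with $a$ then satisfies
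$$\|L_a(u-X\Delta)\|_2^2\ge\|W^{1/2}(u-X\Delta)\|_2^2-1,\qquad|\tau-TD(a)|\le Cq,$$
which gives (7.2).

Finally, replace $a$ by $\sqrt\kappa\,a$ in (7.2) and divide by $\sqrt{T\kappa}$. Since $k/(T\kappa)\le\eta^2$, the square root of the left side of (4) is at least $\min(\Psi,\sigma^2)^{1/2}-C\eta$. This implies (4).

*Proof of (ii).* Let $W=\kappa W_a$ and $m=T/\sqrt q\asymp T\kappa$. Since $q=o(m)$, Lemma 9.3 gives $\tau=T\kappa\Psi+o(m)$ and $d\le Cm$. By Chebyshev's inequality, $u'Mu=T\kappa\Psi+o_P(m)$, and $g'Mg\le Cm$ w.p.a.1.

The size of $J=\{j:h_j\ge\sqrt\ell\}$ is binomial with mean at least $cm(p/m)^\epsilon/\sqrt\ell$. Thus $|J|/m\to_P\infty$. Fix $\rho_0>0$ and put
$$t_1=\|Mu\|_2+\rho_0\|Mg\|_2,\qquad t_2=\|Nu\|_2+\rho_0\|Ng\|_2,\qquad\Delta=\frac{t_1}{\sqrt\ell\,|J|}\mathbf 1_J .$$
Then $h'\Delta\ge t_1=\sqrt\ell\|\Delta\|_1$. As $t_1=O_P(\sqrt m)$, w.p.a.1 we have $\Delta\in\mathcal D$ and $\rho\le\rho_0$. By (N.2) and Minkowski's inequality,
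$$\Phi^\circ\le\max_{v\in V}\{|v|_*t_2+(1-|v|_*^2)^{1/2}t_1\}\le(t_1^2+t_2^2)^{1/2}\le(u'Mu)^{1/2}+\rho_0(g'Mg)^{1/2}.$$
By (N.1), $\Phi\le\sqrt{T\kappa\Psi}+C\rho_0\sqrt m$ w.p.a.1. Divide by $\sqrt{T\kappa}$ and let $\rho_0\downarrow0$. ∎

We prove Theorem 2 next, since Theorem 1 uses it.

**Proof of Theorem 2.** Taking $a=a^0$ and $\kappa\downarrow0$ gives $A_q\ge\sigma\|a^0\|_2>0$. By Lemma 9.2(ii) and $\Psi\ge0$,
$$\frac{\sigma^2-\Psi(a,\kappa)}\kappa\le\min\Big\{\frac{\sigma^2}\kappa,\,C(1+q\kappa)\Big\}\le C'\sqrt q. \tag{7.3}$$
With $\psi_F$ as in Lemma 9.2(iii), maximising a quadratic in $1/r$ gives
$$\sup_{r>0}\frac{\sigma^2-\psi_F(r)}r=\sup_{x,r>0}\Big\{\frac{\sigma^2(1-e^{-x})}r-\frac{2F\sqrt x}{\pi r^2}\Big\}=\frac{c_*^2\sigma^4}F. \tag{7.4}$$
The upper bound in Lemma 9.2(iii), with $\kappa=r/\sqrt q$, now yields the claimed lower limit. Hence $A_q\asymp q^{1/4}$.

For each $q$, choose $(a,\kappa)$ with
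$$\sigma^2-\Psi(a,\kappa)\ge(1-\epsilon/2)A_q^2\kappa. \tag{7.5}$$
Since $A_q^2\ge c\sqrt q$, the first inequality in (7.3) forces $\kappa\asymp q^{-1/2}$. Pass to subsequences along which $\kappa\sqrt q$ converges. The lower bound in Lemma 9.2(iii) and (7.4) give
$$(1-\epsilon/2)\limsup_q A_q^2/\sqrt q\le c_*^2\sigma^4/f_{\min}.$$
Let $\epsilon\downarrow0$. For AR(1) errors, $f_e=f_{\min}=\sigma^2/(1+|\phi_1|)^2$. ∎

**Proof of Theorem 1.** By the definition of a joint estimate, for every $(b,a)$,
$$\hat\sigma^2+2\lambda\|\hat\Delta\|_1\le R(b,a)+2\lambda\|\Delta\|_1+4\lambda\|\beta\|_1. \tag{7.6}$$
Next, put $A=\min\{A_q,\sigma\|a\|_2\}$ and $t=\sqrt{\ell/T}\,\|\Delta\|_1$. By (5) and Lemma 9.2(i), $\Psi(a,\kappa)\ge\sigma^2-A^2\kappa$. Insert $\kappa=t/A+\eta/\sqrt q$ in (4) and use $A^2\le C\sqrt q$. W.p.a.1, for all $(b,a)$,
$$R(b,a)\ge\sigma^2-2\min\{A_q,\sigma\|a\|_2\}\sqrt{\ell/T}\,\|\Delta\|_1-C\eta. \tag{7.7}$$

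*Proof of (a).* Take $(a,\kappa)$ from (7.5) and $\ell=(1-\epsilon)\ell_*$. For all $\lambda\le(1-\epsilon)\lambda_*$,
$$2\lambda\|\Delta\|_1\le\frac{\ell\|\Delta\|_1^2}{T\kappa}+(1-\epsilon)A_q^2\kappa .$$
Assumption 3 gives $\lambda_*\|\beta\|_1\to0$, and $A_q^2\kappa\asymp1$. Hence Lemma 2(ii) and (7.6) show that w.p.a.1, for all these $\lambda$,
$$\hat\sigma^2+2\lambda\|\hat\Delta\|_1\le\sigma^2-\tfrac\epsilon2A_q^2\kappa+o_P(1)\le\sigma^2-c .$$
This proves the first claim. Now use (7.7) with $\ell=2\log p$, for which $\eta\to0$. We obtain
$$\Big(\min\{A_q,\sigma\|\hat a\|_2\}\sqrt{2\log p/T}-\lambda\Big)\|\hat\Delta\|_1\ge c/4 .$$
The bracket is at most $C\lambda_*$, because $\log p\asymp\ell_*$. This proves the second claim. The bracket is also positive, which proves the third.

*Proof of (b).* Use (7.7) with $\ell=(1+\epsilon)\ell_*$. Then
$$\eta^3=(p\sqrt q/T)^{-\epsilon}+q^{3/2}T^{-1}\log T\to0,$$
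so $\hat\sigma^2\ge\sigma^2-2(1+\epsilon)^{-1/2}\lambda\|\hat\Delta\|_1-o(1)$. At $(\beta,a^0)$, (7.6) gives $\hat\sigma^2+2\lambda\|\hat\Delta\|_1\le\sigma^2+o_P(1)$. Both claims follow. ∎

## 8 Proofs of Theorems 3, 4 and 5

**Proof of Theorem 3.** Here $\zeta=o(\lambda_*)$, $s_0\lambda_*=o(1/q)$ and $\Sigma_a=\|a\|_2^2I$. Suppose that $\|\hat a-a^0\|_1=o(1)$ and $\|\hat\Delta\|_1\le1$. Then Lemma 9.5(iii) and the Karush–Kuhn–Tucker (KKT) conditions give, uniformly in $j$,
$$\|\hat a\|_2^2\,\hat\Delta_j=-\lambda z_j+O(\zeta), \tag{8.1}$$
where $|z_j|\le1$, and $z_j=\operatorname{sign}\hat\beta_j$ if $\hat\beta_j\neq0$.

*Lower bound.* As $\|a^0\|_2\ge1$, it suffices to consider joint estimates with $\|\hat\Delta\|_1\le s_0\lambda_*$. By Theorem 1(a), w.p.a.1 all of these have $\lambda>(1-\epsilon)\lambda_*$. Since $\hat a$ minimises $R(\hat\beta,\cdot)$, Lemma 9.5(ii) shows that (8.1) applies.

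Let $j\in S_0$. Either $\hat\beta_j=0$, so that $|\hat\Delta_j|\ge\lambda_*$, or $|z_j|=1$. In both cases $|\hat\Delta_j|\ge(1-\epsilon-o(1))\lambda_*/\|a^0\|_2^2$. Sum over $S_0$.

*Upper bound.* Take $\lambda=(1+\epsilon)\lambda_*$ and put $Z=\lambda\|\hat\Delta\|_1$. By Theorem 1(b), $Z\to_P0$. We sharpen this using (4) with $\ell=2\log p$. For this choice, $q\eta\le CT^{-1/30}\log^{1/3}T\to0$, and $\ell\|\hat\Delta\|_1^2/T\le C_1Z^2/\sqrt q$.

Let $\kappa=(2C_1Z+\eta)/\sqrt q$. The second term on the left of (4) is at most $Z/2$. By Lemma 9.2(ii) and $q\to\infty$,
$$\sigma^2-\Psi(\hat a,\kappa)\le o_P(1)(Z+\eta).$$
So $\hat\sigma^2\ge\sigma^2-Z-C\eta$ w.p.a.1. By (7.6), $\hat\sigma^2+2Z\le R_0+C\lambda s_0$. Together with Lemma 9.5(i), this gives
$$Z\le C(\eta+\zeta+\lambda s_0)=o(1/q),\qquad\hat\sigma^2\le R_0+o(1/q).$$

Parts (ii) and (iii) of Lemma 9.5 now give $\|\hat a-a^0\|_1=o(1)$ and $\|\hat\Delta\|_1\le Cs_0\lambda$, so (8.1) applies. If $\hat\beta_j\ne0$ for some $j\notin S_0$, then $z_j=\operatorname{sign}\hat\Delta_j$, and (8.1) gives $\lambda=O(\zeta)$, which is false. For $j\in S_0$, (8.1) gives $|\hat\Delta_j|\le(1+o(1))\lambda/\|a^0\|_2^2$. Since $\epsilon$ is arbitrary, the two bounds match. ∎

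**Proof of Theorem 4.** Write $\|b\|_a=\sum_j\nu_j(a)|b_j|$. Let $\mathcal N\subset\mathcal A_q$ be a $T^{-2}$-net in $\ell_1$ with $|\mathcal N|\le(3\cdot2^qT^2)^q$. Condition on $y_1,\dots,y_q$ and on an $X$ satisfying the moment bounds in Assumption 4. All $\nu_j(a)$ are then positive.

Since $a_0=1$, the function $\exp\{-TR(b,a)/2\sigma^2\}$ is a density in $(y_{q+1},\dots,y_T)$, up to a constant free of $(b,a)$. Therefore
$$E\exp\{T(R_0-R(b,a))/2\sigma^2\}=1 .$$
For $k\in\mathbb Z^p$ and $a\in\mathcal N$, let $b^k_j=\theta k_j/\nu_j(a)$. Note that $\sum_kp^{-\|k\|_1}=\{(p+1)/(p-1)\}^p\le9$. By Markov's inequality and the union bound, with probability at least $1-9/T$,
$$R(b^k,a)\ge R_0-\theta^2\|k\|_1-\frac{2\sigma^2}T\log(T|\mathcal N|)\quad\text{for all }k\in\mathbb Z^p,\ a\in\mathcal N. \tag{8.2}$$
The last term is $o(1/q)$.

Fix the data and any $b$. Round each $\nu_j(a)b_j/\theta$ to an adjacent integer $k_j$, at random, independently and without bias. With respect to this rounding, $E\|k\|_1=\|b\|_a/\theta$ and $\operatorname{Var}k_j\le E|k_j|$. Thus
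$$ER(b^k,a)=R(b,a)+\theta^2\sum_j\operatorname{Var}k_j\le R(b,a)+\theta\|b\|_a .$$
Averaging (8.2) gives
$$R(b,a)\ge R_0-2\theta\|b\|_a-o(1/q)\quad\text{for all }b\in\mathbb R^p,\ a\in\mathcal N. \tag{8.3}$$

On the event of Lemma 9.5, minimisers of (6) exist and satisfy
$$R(\check\beta,\check a)+2\lambda\|\check\beta\|_{\check a}\le R_0+C\lambda s_0=R_0+o(1/q). \tag{8.4}$$
In particular, $\|\check\beta\|_1\le C\sqrt T$. Both $R(b,a)^{1/2}$ and $\|b\|_a$ are seminorms in $a$. By Lemma 9.5(i), moving $\check a$ to its nearest net point changes each by $O(T^{-3/2})$ at $b=\check\beta$. So (8.3) also holds at $(\check\beta,\check a)$.

Comparison with (8.4) gives $(\lambda-\theta)\|\check\beta\|_{\check a}=o(1/q)$, and hence $\zeta\|\check\beta-\beta\|_1=o(1/q)$. Lemma 9.5(ii) yields $\|\check a-a^0\|_1=o(1)$. Lemma 9.5(iii), with $\lambda_j=\lambda\nu_j(\check a)$ and $\epsilon/2$ in place of $\epsilon$, yields the remaining bounds. ∎

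**Proof of Theorem 5.** Now $f\equiv\sigma^2$ and $\tau=\sigma^2d$. Also, $\psi_{\sigma^2}(r')=\sigma^2$ for $r'\le r_*$, while $\psi_{\sigma^2}(r')<\sigma^2$ for $r'>r_*$. Take $r'$ strictly between $r$ and $r_*$, and let $\kappa=r'/\sqrt q$. Then $T\kappa/p\to r'/r$ and $q\log T=o(p)$.

*Case $r<r_*$.* Let $W\in\mathcal W$ be associated by Lemma 9.4 with $\sqrt\kappa\,a$, for some $a\in\mathcal A_q$. By Lemma 9.2(iii), $d\ge(1-o(1))T\kappa$ uniformly in $a$. So $p\le(1-c)d$.

Use (N.1) with $\chi=-\rho$ and $\mathcal D$ a Euclidean ball of arbitrary radius. Let $x$ be a large multiple of $q\log T$. By (N.3) and concentration of $\|h\|_2$, with probability at least $1-7e^{-x}$,
$$U:=e'Me-\rho^2\|h\|_2^2\ge(1-o(1))\sigma^2d+c'\rho^2d\quad\text{for all }\rho .$$
Choose $v=Me/\|Ne\|_2$. By (N.2) and two uses of the arithmetic–geometric mean inequality,
$$v'e-\|v\|_2h'\Delta\ge\frac{e'Me-\rho\|h\|_2\|Me\|_2}{\|Ne\|_2}\ge\frac{U+\|Ne\|_2^2}{2\|Ne\|_2}\ge\sqrt U .$$
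Hence $\Phi^\circ\ge\inf_\rho(\sqrt U-\rho)\ge(1-o(1))\sigma\sqrt d$, whatever the radius. Let the radius tend to infinity and take a union bound. W.p.a.1, for all these $W$ and all $\Delta$,
$$\|W^{1/2}(u-X\Delta)\|_2\ge(1-o(1))\sigma\sqrt{T\kappa}+\rho .$$
Replacing $W$ by $\kappa W_a$ lowers the left side by at most $T^{-3/2}\|u-X\Delta\|_2$, which is at most $C(1+\rho)/T$ w.p.a.1. So $\hat\sigma^2_{LS}\ge\sigma^2-o(1)$ w.p.a.1. Also $\hat\sigma^2_{LS}\le R_0\to_P\sigma^2$.

*Case $r>r_*$.* By Lemma 9.2(iii), there is $a\in\mathcal A_q$ with $\Psi(a,\kappa)\le\sigma^2-c$. For $W=\kappa W_a$, Lemma 9.3 gives $d\le(1-c')p$. Thus w.p.a.1 $(g'Mg)^{1/2}\le\|h\|_2-c''\sqrt p$ and $\|Mu\|_2\le C\sqrt p$. By continuity, $\rho\|h\|_2=\|M(u+\rho g)\|_2$ for some $\rho\le C'$.

Take $\chi=0$, $\mathcal D=\{\|\Delta\|_2\le C'\}$ and $\Delta=\rho h/\|h\|_2$. By (N.2), $\Phi^\circ\le\|Ne\|_2$, and
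$$\|Ne\|_2^2=e'Me-\rho^2\|h\|_2^2\le u'Mu+2\rho\,u'Mg=T\kappa\Psi(a,\kappa)+o_P(p).$$
By (N.1), $\hat\sigma_{LS}^2\le\Phi^2/(T\kappa)\le\sigma^2-c/2$ w.p.a.1. ∎

## 9 Proofs of auxiliary results

The first lemma is a truncated form of the inequality $\int\log w_a\ge0$.

**Lemma 9.1.** *Let $a\in\mathcal A_q$ and $t>0$, and suppose that $B=\{w_a>t\}$ has $|B|<1$. Then*
$$\int\log\min(w_a,t)\ge2q\log\cos(\pi|B|/2).$$

*Proof.* Regard $K=B^c$ as a compact subset of the unit circle, and let $\mu$ be its equilibrium measure. We use three classical facts.

1. $\int\log|z-z_0|\,d\mu(z)\ge\log\operatorname{cap}K$ for every $z_0\in\mathbb C$ (Frostman's theorem; Ransford, 1995, Section 3.3).
2. A compact subset of the circle of length $l$ has capacity at least $\sin(l/4)$ (Beurling's bound; Ahlfors, 1973, Chapter 2). Thus $\operatorname{cap}K\ge\cos(\pi|B|/2)$.
3. The measure $\mu$ is harmonic measure at infinity for the complement of $K$, and harmonic measure increases with the domain (Ransford, 1995, Section 4.3). Comparison with the exterior of the disc gives $\mu(E)\ge|E|$ for Borel $E\subset K$.

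On the circle, $w_a$ is the squared modulus of the monic polynomial $z^qa(1/z)$. The first two facts give $\int\log w_a\,d\mu\ge2q\log\cos(\pi|B|/2)$. By the third, $\mu$ equals $d\omega/2\pi$ on $K$ plus a positive measure on $K$ of mass $|B|$. Since $w_a\le t$ on $K$,
$$\int\log w_a\,d\mu\le\int_K\log w_a+|B|\log t=\int\log\min(w_a,t).\qquad∎$$

**Lemma 9.2.** *Let Assumption 1 hold and $q\ge\max(q_0,1)$.*

*(i) For $a\in\mathcal A_q$ and $\kappa>0$, $\ \sigma^2-\Psi(a,\kappa)\le\sigma^2\|a\|_2^2\kappa$.*

*(ii) For $a\in\mathcal A_q$ and $\kappa>0$, $\ \sigma^2-\Psi(a,\kappa)\le C(\kappa+q\kappa^2)$.*

*(iii) Put $\psi_F(r)=\min_{x\ge0}\{\sigma^2e^{-x}+2F\sqrt x/(\pi r)\}$. If $q\to\infty$ and $\kappa\sqrt q\to r\in(0,\infty)$, then*
$$\psi_{f_{\min}}(r)-o(1)\le\min_{a\in\mathcal A_q}\Psi(a,\kappa)\le\psi_{f_e}(r)+o(1).$$

*Proof.* Write $w=w_a$. Recall that $\int\log f=\log\sigma^2$, $\int\log w=0$ and $\int w=\|a\|_2^2$.

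*Proof of (i).* Two applications of Jensen's inequality give
$$\Psi\ge\sigma^2\exp\Big\{-\int\log(1+\kappa w)\Big\}\ge\frac{\sigma^2}{1+\kappa\|a\|_2^2}.$$

*Proof of (ii).* We may assume that $\Psi\le\sigma^2$. Then
$$I:=\int\frac{\kappa w}{1+\kappa w}\le\frac{\kappa\sigma^2}{f_{\min}},\qquad|\{\kappa w>1\}|\le2I. \tag{9.1}$$
If $I>1/4$, then $\kappa\ge c$ and the claim is trivial. Otherwise we use
$$\frac w{1+\kappa w}\ge\frac{\min(w,1/\kappa)}{1+\min(\kappa w,1)},\qquad\int\min(\kappa w,1)\le2I,$$
together with $\log\cos(\pi\alpha/2)\ge-2\alpha^2$ for $0\le\alpha\le1/2$. Jensen's inequality and Lemma 9.1 give $\Psi\ge\sigma^2\exp(-16qI^2-2I)$. The claim follows from (9.1).

*Proof of (iii), lower bound.* Let $a$ be a minimiser. Then $\Psi\le\Psi(a^0,\kappa)\le\sigma^2$, so (9.1) holds. Fix $\Lambda\ge1$, and let
$$B=\{\kappa w>\Lambda\},\qquad x=\pi^2q|B|^2/4 .$$
By (9.1), $|B|=O(\kappa)$ and $x=O(1)$. Hence
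$$2q\log\cos(\pi|B|/2)=-x+o(1),\qquad|B|\log(\Lambda/\kappa)\to0,\qquad\int_{B^c}\log(1+\kappa w)\le(1+\Lambda)I\to0 .$$
Let $H=fw/(1+\kappa w)$ on $B^c$ and $H=f$ on $B$. Lemma 9.1 with $t=\Lambda/\kappa$ gives $\int\log H\ge\log\sigma^2-x-o(1)$. By Jensen's inequality, $\int_{B^c}H\ge\sigma^2e^{-x}-o(1)$. Adding the contribution of $B$ to $\Psi$,
$$\Psi\ge\sigma^2e^{-x}+\frac\Lambda{1+\Lambda}\frac{f_{\min}|B|}\kappa-o(1)\ge\frac\Lambda{1+\Lambda}\psi_{f_{\min}}(r)-o(1).$$
Let $\Lambda\to\infty$.

*Proof of (iii), upper bound.* We use a polynomial of Geronimus type. Fix $x>0$ and put
$$n=q-q_0,\qquad\alpha=\sqrt{x/n},\qquad\varrho=\sqrt{1-\alpha^2},\qquad s=\sin(\omega/2),\qquad v=\cos(\omega/2)/\varrho .$$
With $T_n$ and $U_{n-1}$ the Chebyshev polynomials, define
$$P(e^{i\omega})=\varrho^ne^{in\omega/2}\{T_n(v)+i\varrho^{-1}s\,U_{n-1}(v)\}.$$
Expansion in powers of $e^{i\omega/2}$ shows that $P$ is a real polynomial of degree $n$. Each of the two terms contributes $1/2$ to its leading coefficient, so $P$ is monic.

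We have $T_n^2+(1-v^2)U_{n-1}^2=1$ and $1-v^2=(s^2-\alpha^2)/\varrho^2$. Therefore, for $|s|>\alpha$,
$$|P|^2=\varrho^{2n}\Big\{1+\frac{\alpha^2}{\varrho^2}U_{n-1}^2(v)\Big\}\le e^{-x}\frac{s^2}{s^2-\alpha^2}. \tag{9.2}$$
Reflect into the unit disc any zeros of $P$ lying outside it, and call the resulting zeros $z_1,\dots,z_n$. Reflection only reduces $|P|$ on the circle. Thus $a(z)=a^0(z)\prod_j(1-z_jz)$ belongs to $\mathcal A_q$ and satisfies $fw_a\le\sigma^2|P|^2$.

Let $B=\{|s|\le(1+\epsilon)\alpha\}$, so that $|B|\sim2(1+\epsilon)\alpha/\pi$. By (9.2) and dominated convergence,
$$\Psi(a,\kappa)\le\sigma^2\int_{B^c}|P|^2+\frac1\kappa\int_Bf\le\sigma^2e^{-x}+(1+\epsilon)\frac{2f(0)\sqrt x}{\pi r}+o(1).$$
Replacing $P(z)$ by $(-1)^nP(-z)$ gives the same bound with $f(\pi)$. Let $\epsilon\downarrow0$ and take the infimum over $x$. ∎

**Lemma 9.3.** *Under Assumption 1, $|\operatorname{tr}\{M(W_a)\Omega\}-TD(a)|\le Cq$ for all $a\in\mathbb R^{q+1}$.*

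*Proof.* Add $q$ rows to $L_a$ to form a circulant matrix $C_a$. Then $M(C_a'C_a)-M(W_a)$ has rank at most $q$ and norm at most one. So this substitution changes the trace by at most $Cq$.

In the Fourier basis, $M(C_a'C_a)$ is diagonal, with entries $w_a/(1+w_a)$ evaluated at $\omega_j=2\pi j/T$. The diagonal entries of $\Omega$ in this basis are Fejér means of $f$, equal to $f(\omega_j)+O(1/T)$.

The function $w_a/(1+w_a)$ takes values in $[0,1]$ and has at most $2q$ intervals of monotonicity on the circle. Hence $fw_a/(1+w_a)$ has total variation at most $Cq$. Its sum over the $\omega_j$ is therefore within $Cq$ of $TD(a)$. ∎

**Lemma 9.4.** *Let Assumption 1 hold and $1\le q\le T^{1/2}$. There is a non-random family $\mathcal W$ of at most $T^{Cq}$ positive semidefinite matrices such that, for every $a\in\mathbb R^{q+1}$, some $W\in\mathcal W$ satisfies*
$$W_a\succeq W-T^{-3}I,\qquad|\operatorname{tr}\{M(W)\Omega\}-TD(a)|\le Cq .$$

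*Proof.* Let $\bar W_a=W_a(I+W_a/T)^{-1}$. Then $\bar W_a\preceq W_a$ and $\|M(W_a)-M(\bar W_a)\|\le1/T$. The entries of $\bar W_a$ lie in $[-T,T]$. By Cramer's rule they are ratios of polynomials in $a$ of degree at most $2T$, with positive denominator.

Compare every entry with every multiple of $T^{-4}$ in $[-T,T]$. The outcomes are determined by the signs of $n\le3T^7$ polynomials of degree at most $2T$ in $q+1$ variables. By Warren's bound (Goldberg and Jerrum, 1995, Corollary 2.1), there are at most $\{16eTn/(q+1)\}^{q+1}\le T^{Cq}$ sign patterns.

Let $\mathcal W$ contain one matrix $\bar W_a$ for each pattern. Two matrices with the same pattern differ by at most $T^{-3}$ in operator norm. By the resolvent identity, so do their images under $M$. Lemma 9.3 completes the proof. ∎

**Lemma 9.5.** *Let Assumptions 1, 3 and 4 hold, with $q\le T^{1/5}$. The following statements hold on a single event of probability tending to one. All $o(\cdot)$ terms are non-random and uniform in $j$.*

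*(i) We have $|R_0-\sigma^2|\le C\zeta$. For all $a\in\mathbb R^{q+1}$ and all $b$,*
$$c\|a\|_2\le\nu_j(a)\le C\|a\|_1,\qquad R(b,a)^{1/2}\le C\|a\|_1(1+\|\Delta\|_1).$$

*(ii) If $a\in\mathcal A_q$, $\zeta\|\Delta\|_1=o(1/q)$ and $R(b,a)\le R_0+o(1/q)$, then $\|a-a^0\|_1=o(1)$. These conditions hold if $\|\Delta\|_1\le Cs_0q^{1/4}\zeta$ and $a$ minimises $R(b,\cdot)$ over $\mathcal A_q$.*

*(iii) Let $\|a-a^0\|_1=o(1)$, $\xi=X'W_au/T$ and $G=X'W_aX/T$. Then*
$$\nu_j(a)=(1+o(1))\nu_j(a^0),\qquad|\xi_j|\le(1+o(1))\theta\nu_j(a^0),\qquad\max_{j,l}|(G-\Sigma_a)_{jl}|\le C\zeta .$$
*Suppose further that $b$ minimises $R(\cdot,a)+2\sum_j\lambda_j|b_j|$, where $\lambda_j\asymp\lambda$ uniformly and $\lambda_j\ge(1+\epsilon)\theta\nu_j(a^0)$. Then $\|\Delta\|_1\le Cs_0\lambda$ and $\Delta'G\Delta\le Cs_0\lambda^2$.*

*Proof.* Intersect the event in Assumption 4 with the event that, for all $j$ and $0\le i,k\le q$,
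$$\Big|\frac1T\sum_{t>q}u_{t-i}u_{t-k}-Eu_{t-i}u_{t-k}\Big|\le C\zeta,\qquad\Big|\frac1T\sum_{t>q}u_{t-i}x_{t-k,j}\Big|\le C\zeta,\qquad\frac{|X_j'W_{a^0}u|}T\le\theta\nu_j(a^0).$$
The first bound holds w.p.a.1 by the Hanson–Wright inequality. The other two follow from Gaussian tail bounds given $X$, since $X_j'W_{a^0}u/T$ is conditionally $N(0,\sigma^2\nu_j^2(a^0)/T)$.

*Proof of (i).* Expand the quadratic forms, and use $\|a\|_1^2\le(q+1)\|a\|_2^2$ and $q\zeta\to0$.

*Proof of (ii).* Let $\gamma=a-a^0$. Since $\gamma_0=0$, the variance of $\sum_ia_iu_{t-i}$ is at least $\sigma^2+f_{\min}\|\gamma\|_2^2$. Expand $R(b,a)$ and drop the term $\|L_aX\Delta\|_2^2/T\ge0$. This gives
$$R(b,a)-R_0\ge\frac{f_{\min}}q\|\gamma\|_1^2-C\zeta(1+\|\gamma\|_1)^2(1+\|\Delta\|_1).$$
Multiplying by $q$ gives $\|\gamma\|_1^2\le o(1)(1+\|\gamma\|_1)^2$, so $\|\gamma\|_1=o(1)$.

For the last assertion, note that
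$$R(b,a)\le R(b,a^0)\le R_0+C\zeta\|\Delta\|_1+C\|\Delta\|_1^2,$$
and that $q^{3/2}s_0^2\zeta^2\to0$.

*Proof of (iii).* Replacing $a^0$ by $a$ changes $\nu_j$ by at most $C\|a-a^0\|_1$ and $\xi_j$ by at most $C\zeta\|a-a^0\|_1$. Together with Assumption 4, this gives the displayed bounds.

The KKT conditions read $(\xi-G\Delta)_j=\lambda_jz_j$, where $z_j$ is a subgradient of $|\cdot|$ at $b_j$. Hence
$$0\le\Delta'G\Delta\le C\lambda\|\Delta_{S_0}\|_1-c\lambda\|\Delta_{S_0^c}\|_1 .$$
It follows that $\|\Delta\|_1\le C\sqrt{s_0}\|\Delta\|_2$. Since $s_0\zeta\to0$,
$$c'\|\Delta\|_2^2\le(c-Cs_0\zeta)\|\Delta\|_2^2\le\Delta'G\Delta\le C\lambda\sqrt{s_0}\|\Delta\|_2 .$$
Thus $\|\Delta\|_2\le C\lambda\sqrt{s_0}$, and both bounds follow. ∎
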